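# SOLVABILITY SETS OF POLYNOMIAL OPTIMAL PROBLEMS WITH MEASURE IN THE CLASS OF REGULATED CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional optimal problems with polynomial data and one-sided mixed restrictions are considered for integral equations with a fixed real left-continuous integrator of bounded variation. The sets of boundary parameters for which an optimum exists in the class of regulated controls are described exactly. For a step integrator they are the semialgebraic sets. For every other integrator they are the sets obtained by the Souslin operation from complements of Souslin sets, and all of these occur in problems which are solvable in measurable controls for every parameter. For a nondecreasing integrator which is not a step-function, every Souslin set occurs even without mixed restrictions, and optimal controls may be approximable by step-functions arbitrarily slowly.

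**Mathematics Subject Classification.** 49J21, 49N60, 03E15.

**Key words and phrases.** Regulated functions, integral equation with measure, optimal control, mixed restrictions, Lavrentiev phenomenon, Souslin sets, semialgebraic sets.

## § 1. Introduction

This paper concerns the limits of applicability of the necessary conditions of optimality obtained by Dzhgarkava [1]. Those conditions hold for integral equations with measure under one-sided mixed restrictions, and they require no general position. In return, the optimal control is assumed to be regulated ("regular" in [1]), i.e., to be a uniform limit of step-functions, and it is compared with regulated controls only. For related conditions with measurable controls see [2], [3].

One would like to complete [1, Theorem 5.1] by a criterion for the existence of such a control, at least for the simplest data. We show that even for polynomial data there is no Borel criterion, unless the measure is concentrated at finitely many points. In fact, for each real measure we find exactly which sets of parameters can be the sets where a regulated optimum exists. There are only two possible answers, and the rate of decrease of the atoms plays no role.

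A polynomial problem with a non-regulated optimal control was given by Fuller [4]. Sussmann [5] proved that any measurable control can be optimal for a smooth system, whereas for analytic systems an optimal control can be chosen analytic on an open dense set; see also [6], [7]. These works study the singular times of one problem. In our examples one-sided limits need fail at a single time only, and the complexity lies in the set of parameters for which they fail. Non-Borel value functions are familiar in dynamic programming with Borel data [8], and non-Borel existence questions arise for differential equations with arbitrary continuous right-hand sides [9]. We know of no earlier description of the solvability sets in regulated controls, even for Lebesgue measure.

Two ideas are borrowed from the theory of analog computation. The first is to perform infinitely many steps of a computation along a shrinking polygonal line [10], [11]. The second is to read a program from the digits of a real number [12]; compare the universal polynomial equation of [13]. The new difficulty is the arbitrary measure. If its atoms decrease very fast, the line must be allowed to shrink by an arbitrary factor in one step. The restrictions define a closed set, so they then also allow it to collapse to a point. Condition (4.3) below excludes this premature stop.

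In §2 we state the problem and prove upper bounds for its solvability sets. In §3 we construct a semialgebraic mapping whose orbits encode an arbitrary Souslin set.

In §4 we show that one mixed restriction can force an integral equation with measure to iterate a given semialgebraic mapping.

In §5 we prove that the bounds of §2 are attained. For nondecreasing integrators we also give examples without mixed restrictions, and for Lebesgue measure we obtain a lower bound of complexity with rational data.

## § 2. Polynomial Problems and Their Solvability Sets

Let $\mathcal J=[0,1]$. As in [1], $CN$ denotes the space of regulated functions on $\mathcal J$ which are continuous from the left and continuous at zero. All functions take values in Euclidean spaces, and we write $y^+(t)=y(t+)$.

An *integrator* is a real function $\beta\in CN$ of bounded variation. It defines a signed measure $d\beta$ on $[0,1)$ which assigns the number $\beta(t)-\beta(s)$ to $[s,t)$. By $\int_s^t v\,d\beta$ we mean the integral over $[s,t)$, with the usual change of sign when $t<s$. The integral of $y\in CN$ in the sense of [1, §3] equals $\int y^+d\beta$, since the two agree on step-functions and respect uniform limits.

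Fix an integrator $\beta$ and an integer $d\ge1$.

**Definition 2.1.** A *polynomial family* is a family of problems

$$x(t)=x^0+\int_{t_0}^t g(x^+,u^+)\,d\beta,\qquad t\in\mathcal J,\tag{2.1}$$

$$h(x(t),u(t))\le0,\qquad t\in\mathcal J,\tag{2.2}$$

$$q(\xi,x^0,x(0),x(1))=0,\tag{2.3}$$

$$\int_0^1 f(x^+,u^+)\,d\beta\longrightarrow\inf,\tag{2.4}$$

where $\xi\in\mathcal J^d$ is a parameter, $t_0\in\mathcal J$ is fixed, $f$ is a real polynomial, and $g,h,q$ are polynomial mappings. A *process* is a pair $x,u\in CN$ satisfying (2.1)–(2.3) with $x^0=x(t_0)$. Its *cost* is the integral (2.4).

This is the problem (5.1)–(5.4) of [1] with $\alpha=\beta$ and $r=0$. We call a family *nondegenerate* if every process satisfies the hypotheses of [1, Theorem 5.1]. These are the following two conditions:

- the matrices $\mathrm{id}-(\beta(t+)-\beta(t))\,g_x(x^+(t),u^+(t))$, $t_0\le t<1$, are invertible;
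- the differential of $q(\xi,\cdot)$ maps the solutions of the linearized equation (2.1) onto the space of values of $q$.

For comparison we also use *measurable processes*. In these $x\in CN$, the function $u^+$ is replaced by an arbitrary bounded Borel function $v$, and (2.2) is read as $h(x^+(t),v(t))\le0$ for $0\le t<1$.

**Definition 2.2.** The *cost set* $C$ of a family consists of the pairs $(\xi,\eta)$ such that some process with parameter $\xi$ has cost $\eta$. The *value* is $V(\xi)=\inf\{\eta\mid(\xi,\eta)\in C\}$. The *solvability set* consists of those $\xi$ for which this infimum is attained.

Thus the solvability set of a nondegenerate family consists of the parameters for which there is an optimal process to which [1, Theorem 5.1] applies.

We use standard facts on Souslin (analytic) sets [14]. They are preserved by countable unions and intersections and by Borel images and preimages. Their complements are called co-Souslin. Denote by $\mathcal S$ the class of sets

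$$\bigcup_{\nu\in\mathbb N^{\mathbb N}}\ \bigcap_{n\ge1}M_{\nu|n},\tag{2.5}$$

where $\nu|n=(\nu_1,\dots,\nu_n)$ and all $M_\sigma\subset\mathcal J^d$ are co-Souslin. This class contains all Souslin and all co-Souslin subsets of $\mathcal J^d$, and its members are Lebesgue measurable [14, §§25, 29].

**Lemma 2.1.** *The cost set of a polynomial family is a Souslin set. If $\beta$ is a step-function, then the cost set and the solvability set are semialgebraic.*

*Proof.* Code a step-function from $CN$ by its points of partition and its values. The codes form a Polish space. Consider the sequences of codes whose functions satisfy $|y_{n+1}(t)-y_n(t)|\le2^{-n}$ at all rational $t$, and hence at all $t$. These sequences form a Borel set, and their limits are exactly the pairs $(x,u)\in CN$.

The values of the limit at $t$ and at $t+$ are jointly Borel functions of the sequence and of $t$. By Fubini's theorem, the integrals in (2.1) and (2.4) are Borel functions of the sequence. By left continuity, it suffices to check (2.1) and (2.2) at rational $t$. Hence $C$ is a Borel image of a Borel set.

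Now let $\beta$ be a step-function with jumps at $s_1<\dots<s_m$. Then $x$ is constant on $[0,s_1],(s_1,s_2],\dots,(s_m,1]$. On each of these intervals replace $u$ by its right limit at the left end. This preserves $x$, the cost and (2.2). The problem is thereby reduced to finitely many real variables, and the Tarski–Seidenberg theorem [15] applies. ■

For $B\subset\mathcal J^d\times\mathbb R$, let $E(B)$ be the set of those $\xi$ for which the section $B_\xi$ has a least element. The solvability set is $E(C)$.

**Lemma 2.2.** (a) *If $B$ is a Souslin set, then $E(B)\in\mathcal S$. If, in addition, $\xi\mapsto\inf B_\xi$ is a Borel function, then $E(B)$ is a Souslin set.*

(b) *Every set from $\mathcal S$ equals $E(B)$ for some Souslin set $B\subset\mathcal J^{d+1}$.*

*Proof.* (a) We may assume $B\ne\varnothing$. Put $V(\xi)=\inf B_\xi$. The sets $\{V<r\}$ are projections of Souslin sets. Write $B=\Phi(\mathbb N^{\mathbb N})$ with $\Phi=(\Phi_1,\Phi_2)$ continuous, and let $[\sigma]$ be the set of sequences beginning with $\sigma$. The sets

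$$M_\sigma=\overline{\Phi_1([\sigma])}\cap\{\xi\mid V(\xi)\ge\inf\Phi_2([\sigma])\}$$

are co-Souslin. By continuity, $\xi\in\bigcap_nM_{\nu|n}$ if and only if $\xi=\Phi_1(\nu)$ and $V(\xi)\ge\Phi_2(\nu)$. In that case $\Phi_2(\nu)=\min B_\xi$, and every minimum arises in this way. So $E(B)$ is the set (2.5). The second assertion follows from $E(B)=\{\xi\mid(\xi,V(\xi))\in B\}$.

(b) Let a set (2.5) be given. Enumerate the nonempty finite sequences as $\sigma_1,\sigma_2,\dots$. For a family $\omega=(\omega_\sigma)$ of zeros and ones, put $\eta(\omega)=\sum_i3^{-i}\omega_{\sigma_i}$. Let $\omega_\sigma(\xi)=1$ exactly when $\xi\in M_\sigma$. The sets

$$B_0=\bigcap_\sigma\{(\xi,\omega)\mid\omega_\sigma=1\text{ or }\xi\notin M_\sigma\},\qquad \Omega=\{\omega\mid\exists\nu\ \forall n\ \ \omega_{\nu|n}=1\}$$

are Souslin sets. Let $B$ consist of those $(\xi,\eta)\in\mathcal J^{d+1}$ for which there is $\omega$ such that $(\xi,\omega)\in B_0$ and either $\eta>\eta(\omega)$, or $\eta=\eta(\omega)$ and $\omega\in\Omega$. This is a Souslin set.

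The inclusion $(\xi,\omega)\in B_0$ means that $\omega\ge\omega(\xi)$ coordinatewise. Therefore $B_\xi$ is an interval with ends $\eta(\omega(\xi))\le\frac12$ and $1$. It contains its left end exactly when $\omega(\xi)\in\Omega$, i.e., when $\xi$ belongs to (2.5). ■

## § 3. Semialgebraic Sets and Iterations of Semialgebraic Mappings

The first lemma reduces a closed semialgebraic restriction to a polynomial one. The continuity of $Y$ will keep the additional controls regulated.

**Lemma 3.1.** *Let $\Gamma\subset\mathbb R^n$ be closed and semialgebraic. There exist a polynomial $L(v,y)\ge0$ on $\mathbb R^n\times\mathbb R^l$ and a continuous mapping $Y:\mathbb R^n\to\mathbb R^l$ such that*

$$L(v,y)=0\ \Rightarrow\ v\in\Gamma,\qquad v\in\Gamma\ \Rightarrow\ L(v,Y(v))=0.$$

*If $\Gamma$ is defined by a first-order formula with rational coefficients, then such an $L$ with rational coefficients can be computed from the formula.*

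*Proof.* By the finiteness theorem [15, Theorem 2.7.2], over any real closed field a closed semialgebraic set has the form $\bigcup_i\bigcap_j\{Q_{ij}\ge0\}$ with finitely many polynomials $Q_{ij}$. Put

$$L=\prod_i\sum_j\big(Q_{ij}(v)-y_{ij}^2\big)^2,\qquad Y_{ij}=\sqrt{\max(Q_{ij},0)}.$$

In the rational case the $Q_{ij}$ can be taken with real algebraic coefficients, and they can be found by enumeration and Tarski's decision procedure. Replace each coefficient by a new variable $y'$, and add to $L$ the term

$$\chi(y')^2+\big((y'-r')(r''-y')-(y'')^2\big)^2.$$

Here $y''$ is another new variable, $\chi$ is the minimal polynomial of the coefficient, and $[r',r'']$ is a rational segment isolating it from the other roots. The new components of $Y$ are constants. ■

**Definition 3.1.** A *machine* is a continuous semialgebraic mapping $F:D\to\mathbb R^N$ of a compact semialgebraic set $D\subset\mathbb R^N$. A point $z_0\in\mathbb R^N$ has an *infinite orbit* if all iterates $z_k=F^kz_0$ are defined. It is *convergent* if, moreover, the sequence $\pi(z_k)$ converges, where $\pi(z)$ is the last coordinate of $z$.

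**Lemma 3.2.** *For every $d\ge1$ there is a machine with $N=d+5$ and $D\subset\mathcal J^N$ for which the points*

$$z(\theta,\xi,\eta)=(\theta,\xi,\eta,0,0,0),\qquad(\xi,\eta)\in\mathcal J^d\times\mathcal J,$$

*have the following properties.*

(a) *For every Souslin set $A\subset\mathcal J^d$ there is $\theta$ such that all these points have infinite orbits, and $\xi\in A$ if and only if $z(\theta,\xi,\eta)$ is convergent for some $\eta$.*

(b) *For every nonincreasing sequence $\delta_n\to0$ with $0<\delta_n\le\frac13$ there is $\theta$ such that all these points are convergent, and $\pi(z_k)$ has a subsequence $0,p_1,0,p_2,\dots$ with $p_n\ge2\delta_n$.*

*Proof.* Write $z=(\theta,\zeta,r_1,r_2,p)$ with $\zeta=(\xi,\eta)$. Consider the $m=2d+6$ operations

$$r_1:=1;\qquad r_1:=r_1/2;\qquad r_1:=r_1\zeta_i;\qquad r_1:=r_1(1-\zeta_i)\qquad(1\le i\le d+1);$$

$$r_2:=\min(1,r_1+r_2);\qquad(r_2,p):=(0,r_2).$$

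Number them from $0$ to $m-1$. Let $D$ be the union of the disjoint compact sets $D_j=\{z\in\mathcal J^N\mid2j\le2m\theta\le2j+1\}$. On $D_j$, let $F$ perform the $j$-th operation and replace $\theta$ by $2m\theta-2j$. If

$$\theta=\sum_{k\ge1}2j_k(2m)^{-k},\qquad0\le j_k<m,$$

then the orbit is infinite, and the operations $j_1,j_2,\dots$ are performed in this order.

Let $\varphi:\mathcal J^{d+1}\to\mathcal J$ be continuous. Take a Bernstein polynomial of $\varphi$ and round its coefficients down to dyadic numbers. In this way $\varphi$ is uniformly approximated by finite sums, not exceeding $1$, of terms $2^{-l}\prod_i\zeta_i^{k_i}(1-\zeta_i)^{l_i}$. A finite list of operations forms these terms in $r_1$ and accumulates them in $r_2$. Two applications of the last operation then give $p$ first the value of the sum and next the value $0$.

Consequently, for any continuous $\varphi_n:\mathcal J^{d+1}\to\mathcal J$ and any $\delta_n>0$ there is $\theta$, independent of $\zeta$, such that $\pi(z_k)$ is, up to finite repetitions of terms, a sequence

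$$0,p_1,0,p_2,\dots,\qquad|p_n-\varphi_n(\zeta)|\le\delta_n.$$

Taking $\varphi_n\equiv3\delta_n$ gives (b).

To prove (a), represent $A$ as the projection of a $G_\delta$-set $G\subset\mathcal J^{d+1}$ [14, §14]. Write the complement of $G$ as a union of compact sets $K_j$. Arrange the functions

$$2^{-j}\max\big(0,1-l\operatorname{dist}(\zeta,K_j)\big),\qquad j,l\ge1,$$

in one sequence $\varphi_n$; for empty $K_j$ the function is zero. If $\zeta\in G$, then for each $j$ only finitely many of them are nonzero at $\zeta$, so $\varphi_n(\zeta)\to0$. If $\zeta\in K_j$, then infinitely many of them equal $2^{-j}$. With $\delta_n=1/n$, the point $(\theta,\zeta,0,0,0)$ is therefore convergent exactly when $\zeta\in G$. ■

## § 4. Integral Equations with Measure Which Iterate a Mapping

Fix a machine $F:D\to\mathbb R^N$. We work in the space $\mathbb R\times\mathbb R^{N+2}\times\mathbb R^{N+2}$. The first coordinate of a point $x$ is its *height* $H(x)$. The other two components are its *cells*, numbered $0$ and $1$; these numbers are always taken modulo $2$. A nonzero cell proportional to $(1,a,z)$ is said to have the *label* $(a,z)$. Put $e=(1;0,0)$ and define the *vertices*

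$$P_0(a,z)=\big(a;\,a^2(1,a,z),\,0\big),\qquad P_1(a,z)=\big(a;\,0,\,a^2(1,a,z)\big).$$

For $a\in[0,1]$, $\kappa\in[0,\frac12]$ and $z\in D$, the *edge* with parameters $(i,a,\kappa,z)$ is the segment

$$x=\lambda P_i(a,z)+(1-\lambda)P_{i+1}(\kappa a,Fz),\qquad0\le\lambda\le1.\tag{4.1}$$

We call $P_i(a,z)$ its upper end. Its direction is

$$u=\frac{P_i(a,z)-P_{i+1}(\kappa a,Fz)}{(1-\kappa)a}.\tag{4.2}$$

We have $H(u)=1$ and $|u-e|\le\mathrm{const}\cdot a$. For $a=0$ we put $u=e$.

Let $\Gamma$ consist of triples of two kinds. The first kind are the triples $(x,u,\pi(z))$ given by (4.1) and (4.2) for which

$$H(x)\le2\kappa a\quad\text{or}\quad H(x)\ge a/2.\tag{4.3}$$

The second kind are the *idle* triples $(be,e,w)$ with $b\le0$ and $w\in\mathbb R$. Let $\Gamma_0\subset\Gamma$ be defined in the same way with $\kappa=\frac12$ only. The parameters of the first kind range over a compact set, so $\Gamma$ and $\Gamma_0$ are closed and semialgebraic. Their projections onto the $x$-space are closed as well. Triples with $a=0$ are idle.

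**Lemma 4.1.** *Let $\tau$ be an integrator, $t_0\in\{0,1\}$, $\tau(t_0)=1$ and $z_0\in\mathbb R^N$. Let $u,w$ be bounded Borel functions such that*

$$x(t)=P_0(1,z_0)+\int_{t_0}^tu\,d\tau,\qquad(x^+(t),u(t),w(t))\in\Gamma\quad|d\tau|\text{-a.e.}\tag{4.4}$$

*Assume one of the following conditions:*

(I) *$\tau$ is monotone, $\tau\le1$, and $\tau$ takes arbitrarily small positive values;*

(II) *$t_0=0$, $\tau(1)=0$, and* (4.4) *holds with $\Gamma_0$ in place of $\Gamma$.*

*Then $z_0$ has an infinite orbit, and $w$ takes the values $\pi(z_0),\pi(z_1),\dots$ along a monotone sequence of points. In particular, if $w$ is regulated, then $z_0$ is convergent.*

*Proof.* **Step 1: filling in the jumps.** Put $\ell(t)=|d\tau|([0,t))$ and $t(s)=\max\{t\mid\ell(t)\le s\}$ for $0\le s<\ell(1)$. Since $t(s)<t$ is equivalent to $s<\ell(t)$, the mapping $t(\cdot)$ carries Lebesgue measure to $|d\tau|$. Define a Lipschitz curve on $[0,\ell(1)]$ by

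$$X(0)=x(0),\qquad X'(s)=\frac{d\tau}{|d\tau|}(t(s))\,u(t(s)).$$

Then $X(\ell(t))=x(t)$, and this point has height $\tau(t)$. On each *jump interval* $(\ell(t),\ell(t+))$ the function $t(\cdot)$ is constant and $X$ is affine. Put $s^+=\ell(t(s)+)$ and $W(s)=w(t(s))$. For almost every $s$ and a suitable sign,

$$(X(s^+),\pm X'(s),W(s))\in\Gamma.\tag{4.5}$$

Let $T$ be the complement in $[0,\ell(1)]$ of the jump intervals. If $s\in T$ and $s>0$, choose points $s_j<s$ tending to $s$ at which (4.5) holds. Then $s_j\le s_j^+\le s$, and so

$$X(s)\text{ lies in the projection of }\Gamma\text{ for all }s\in T\setminus\{0\}.\tag{4.6}$$

Let $I$ be the component of $\{s\mid H(X(s))>0\}$ which contains $\ell(t_0)$. In case (I) the height is affine in $s$ and maps $I$ onto $(0,1]$. Moreover, $T\cap I$ contains a point of height $1$ and points of arbitrarily small height. In case (II) we have $I=[0,s_*)$ with $H(X(s_*))=0$. In both cases the left end of any jump interval meeting $I$ belongs to $I$. Also, $0\in I$ only if $t_0=0$.

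**Step 2: the curve moves along edges.** We claim that for almost every $s\in I$ there is an edge $(i,a,\kappa,z)$ with $a>0$ which contains $X(s)$, is parallel to $X'(s)$, and satisfies $W(s)=\pi(z)$. In case (II) it has $\kappa=\frac12$.

For all but countably many $s\in T$ we have $s^+=s$, so on $T$ the claim follows from (4.5).

Let $(s',s'')$ be a jump interval meeting $I$. By (4.6), the point $X(s')$ either lies on an edge and has positive height, or equals $P_0(1,z_0)$. So at least one of its cells is nonzero, and each nonzero cell has the form $\lambda a^2(1,a,z)$ with $0<\lambda\le1$.

The triple (4.5) is constant on $(s',s'')$. It is not idle, since otherwise both cells of $X(s')$ would vanish. Hence $X([s',s''])$ lies on the line (4.1) through an edge with $a>0$ which contains $X(s'')$. The $i$-th cell of $X(s')$ shows that the value of $\lambda$ at $s'$ also belongs to $[0,1]$. Thus the whole piece lies on this edge, and the claim is proved.

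The claim has two consequences. By compactness, $X(s)$ lies on an edge for every $s\in I$, with $\kappa=\frac12$ in case (II). Further, the derivative of a nonzero cell is almost everywhere proportional to that cell. Therefore *the label of a cell is constant on every subinterval of $I$ on which the cell does not vanish.*

**Step 3: case (I).** Parametrize $I$ by the height $\rho\in(0,1]$. Suppose that the curve passes through $P_k(a_k,z_k)$ with $a_k>0$; this is true for $k=0$ and $a_0=1$. Let $(b,a_k]$, $b\ge0$, be the largest interval of this form on which the cell $k$ does not vanish.

For $b<\rho<a_k$ this cell has the label $(a_k,z_k)$. It cannot come from the lower end of an edge containing the point, because that end has height at most $\rho$. Hence $z_k\in D$, and every such edge has parameters $(k,a_k,\kappa,z_k)$. The number $\lambda\in(0,1)$ is determined by the cell $k$, and then $\kappa$ is determined by

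$$a_k-\rho=(1-\lambda)(1-\kappa)a_k.\tag{4.7}$$

So $\kappa$ is a continuous function of $\rho$. Where $\kappa>0$, the other cell is nonzero and has the label $(\kappa a_k,Fz_k)$, so $\kappa$ is locally constant there. It follows that $\kappa$ is constant on $(b,a_k)$. By (4.7) and the maximality of the interval, $b=\kappa a_k$.

If $\kappa=0$, take a point of $T\cap I$ with $0<\rho<a_k/2$. It violates (4.3), which contradicts (4.6). Thus $\kappa>0$, and the curve reaches $P_{k+1}(a_{k+1},z_{k+1})$ with $a_{k+1}=\kappa a_k>0$. Between the two vertices, $W=\pi(z_k)$ almost everywhere. By induction this holds for all $k$.

**Step 4: case (II).** Now the curve may move up as well as down. Since $\kappa=\frac12$, a point of an edge which has only one nonzero cell is an end of that edge.

Put $s_0=0$. Suppose that $s_j\in I$ and $X(s_j)$ is a vertex of height $a$. As long as its nonzero cell does not vanish, the curve stays on edges ending at this vertex, and so at height at least $a/2$. Hence this cell vanishes for the first time at some $s_{j+1}\in(s_j,s_*)$, and $X(s_{j+1})$ is again a vertex. Just before $s_{j+1}$ both cells are nonzero and carry the labels of these two vertices. Thus the two vertices are joined by an edge, and just before $s_{j+1}$ the curve lies inside it.

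Consecutive heights in this walk differ by a factor of $2$. So $s_j\to s_*$, and the heights tend to zero.

Every vertex has at most one lower neighbour. By induction on $j$ we obtain the following property: if $2^{-k}$ is the least height of the vertices visited so far, then descending from $X(s_j)$ to that height leads to $P_k(2^{-k},z_k)$. Indeed, the property survives a step up and a step down from a greater height. A step down from the height $2^{-k}$ starts at $P_k(2^{-k},z_k)$; it shows that $z_k\in D$ and ends at $P_{k+1}(2^{-k-1},z_{k+1})$. Just before the end of this step, $W=\pi(z_k)$ almost everywhere.

In both cases $W$ takes the values $\pi(z_k)$ along a monotone sequence. Since $t(\cdot)$ is monotone, the same is true of $w$. ■

We turn to the converse. Here the switchings of a regulated control must be fitted to the measure.

**Definition 4.1.** Let $\tau$ be an integrator with $\tau(t_0)=1$, where $t_0\in\{0,1\}$. A strictly monotone sequence $t_0,t_1,\dots$ in $\mathcal J$ with limit $t_*$ is a *ladder* for $\tau$ if, with $a_k=\tau(t_k)$:

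- $0<a_{k+1}\le a_k/2$ for all $k$;
- between $t_k$ and $t_{k+1}$ the values of $\tau$ lie in $[a_{k+1},2a_{k+1}]\cup[a_k/2,a_k]$;
- $\tau\le0$ on the segment $\Delta_*$ with ends $t_*$ and $1-t_0$.

Let $\Delta_k$ be the interval with ends $t_k$ and $t_{k+1}$, open on the left and closed on the right. If $t_0=0$, we add zero to $\Delta_0$. The sets $\Delta_*,\Delta_0,\Delta_1,\dots$ form a partition of $\mathcal J$.

**Lemma 4.2.** *Let $\tau$ have a ladder and let $z_0$ have an infinite orbit. Then there are $x,u\in CN$ with $x(t)=P_0(1,z_0)+\int_{t_0}^tu^+d\tau$ such that:*

(a) *$(x,u,\pi(z_k))\in\Gamma$ on $\Delta_k$, $(x,u)=(\tau e,e)$ on $\Delta_*$, and $(x,u)\to(0,e)$ as $t\to t_*$ outside $\Delta_*$;*

(b) *$(x^+,u^+,w)\in\Gamma$ on $[0,1)$ for some bounded Borel function $w$;*

(c) *if $z_0$ is convergent, then $(x,u,w)\in\Gamma$ on $\mathcal J$ for some $w\in CN$.*

*If $a_k=2^{-k}$ for all $k$, then $\Gamma$ may be replaced by $\Gamma_0$.*

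*Proof.* Let $u_k$ be the direction of the edge joining $P_k(a_k,z_k)$ to $P_{k+1}(a_{k+1},z_{k+1})$. Put $u=u_k$ on $\Delta_k$ and $u=e$ on $\Delta_*$. Since $u_k\to e$, we have $u\in CN$. Between $t_k$ and $t_{k+1}$,

$$x(t)=P_k(a_k,z_k)+(\tau(t)-a_k)u_k.$$

By Definition 4.1, this point lies on the edge and satisfies (4.3). The series $u-e=\sum_k(u_k-e)\chi_{\Delta_k}$ converges uniformly. Hence for $t\in\Delta_*$,

$$\int_{t_0}^t(u^+-e)\,d\tau=\sum_k(a_{k+1}-a_k)(u_k-e)=e-P_0(1,z_0),$$

so that $x(t)=\tau(t)e$. This proves (a).

For (b), put $w=\pi(z_k)$ on the interval with ends $t_k,t_{k+1}$ which is closed on the left and open on the right. Put $w=0$ at the remaining points; there the triple is idle. For (c), put $w=\pi(z_k)$ on $\Delta_k$ and $w=\lim\pi(z_k)$ on $\Delta_*$. ■

**Lemma 4.3.** *Let $\gamma$ be a nondecreasing integrator which is not a step-function. There are $t_0\in\{0,1\}$ and $\varepsilon\ne0$ such that $\tau=1+\varepsilon(\gamma-\gamma(t_0))$ satisfies* (I) *and has a ladder.*

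*Proof.* The range of $\gamma$ is infinite, so it contains a strictly monotone sequence with some limit $\gamma_*$. Take $t_0=0$ if this sequence increases and $t_0=1$ if it decreases. With $\varepsilon=1/(\gamma(t_0)-\gamma_*)$, condition (I) holds.

Given $t_k$, let $m>0$ be the supremum of the values of $\tau$ which are less than $a_k/2$. Choose $t_{k+1}$ with $m/2<\tau(t_{k+1})<a_k/2$. Then every value of $\tau$ is either at least $a_k/2$ or at most $m<2a_{k+1}$. The other requirements follow from monotonicity. ■

## § 5. Optimal Problems with a Prescribed Solvability Set

**Theorem 5.1.** *Let $\beta$ be an integrator which is not a step-function, and let $B\subset\mathcal J^{d+1}$ be a Souslin set. There exists a nondegenerate polynomial family with one scalar mixed restriction and affine $q$ whose cost set is $B$. For every $\xi$, the costs of its measurable processes form the segment $[0,1]$. The family depends on $B$ only through one constant in $q$.*

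*Proof.* Apply Lemma 3.2(a) to $B$, with $d+1$ in place of $d$. We obtain a machine and a number $\theta$. Put

$$z_0=(\theta,\xi,\eta,\eta',0,0,0),$$

where $\eta,\eta'\in\mathbb R$ are free. The requirement that a vector have the form $P_0(1,z_0)$ fixes all its coordinates except two. We distinguish two cases.

**Case 1: $\beta$ has infinitely many jumps.** The function

$$\gamma(t)=\sum_{s<t}(\beta(s+)-\beta(s))^2$$

satisfies the hypotheses of Lemma 4.3. Take $t_0,\varepsilon,\tau$ from that lemma, and introduce phase variables $b,x_1,x_2$ by

$$b(t)=\int_{t_0}^td\beta,\qquad x_1(t)=\int_{t_0}^tu^+d\beta,$$

$$x_2(t)=P_0(1,z_0)+\varepsilon\int_{t_0}^t(x_1^++b^+u^+)\,d\beta.$$

Integration by parts (see [1, Theorem 3.8]) gives

$$\int_{t_0}^t(x_1^++b^+u^+)\,d\beta=b(t)x_1(t)+\int_{t_0}^tu^+d\gamma.$$

Therefore the polynomial expression $x=x_2-\varepsilon bx_1$ satisfies

$$x(t)=P_0(1,z_0)+\int_{t_0}^tu^+d\tau.\tag{5.1}$$

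The same computation holds with a bounded Borel function in place of $u^+$. Take $L$ and $Y$ from Lemma 3.1 for the set $\Gamma$. The controls are $u,w,y$, and the mixed restriction is

$$L(x,u,w,y)\le0.\tag{5.2}$$

**Case 2: $\beta$ has finitely many jumps.** Take $t_0=0$, the restriction (5.2) for the set $\Gamma_0$, an additional scalar control $c$, and the equations

$$x(t)=P_0(1,z_0)+\int_0^tc^+u^+d\beta,\qquad H(x(1))=0.$$

For any process put $\tau(t)=1+\int_0^tc^+d\beta$. Then (5.1) holds. Since $H(u)=1$, we have $\tau(1)=0$, so condition (II) is fulfilled.

We show that for some $c\in CN$ this $\tau$ has a ladder with $a_k=2^{-k}$. As $\beta$ is not a step-function, it is continuous on some segment $[t',t'']\subset(0,1)$ with $\beta(t')\ne\beta(t'')$. Put

$$\beta_k=\beta(t'')+\frac{\beta(t')-\beta(t'')}{k+1},\qquad k\ge0.$$

Let $t_{k+1}$ be the first point of $[t',t'']$ at which $\beta=\beta_{k+1}$. Let $t_k'$ be the last point of $[t',t_{k+1}]$ at which $\beta=\beta_k$. Then $t_k\le t_k'<t_{k+1}$, and on $[t_k',t_{k+1}]$ the function $\beta$ stays between $\beta_k$ and $\beta_{k+1}$.

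Put $c=2^{-k-1}/(\beta_k-\beta_{k+1})$ on $(t_k',t_{k+1}]$ and $c=0$ elsewhere. These values tend to zero, so $c\in CN$. We get $\tau(t_k)=2^{-k}$ and $2^{-k-1}\le\tau\le2^{-k}$ on $[t_k,t_{k+1}]$, while $\tau=0$ on $[t_*,1]$. This is the required ladder.

**The cost.** In both cases add a scalar phase variable $x_*$ and a scalar control $u_*$, with

$$x_*(t)=\int_{t_0}^tu_*^+d\beta,\qquad x_*(1)-x_*(0)=\eta,\qquad f=u_*.$$

Here $\eta$ is a coordinate of the initial vector, so $q$ is affine. The cost of a process is $\eta$. Since $\beta$ is not constant, the new boundary condition can be met by a step control for any $\eta$.

Take any process and apply Lemma 4.1 to $u^+,w^+$. The point $z_0$ is convergent. In particular $z_0\in\mathcal J^N$, and $(\xi,\eta)\in B$ by the choice of $\theta$. Conversely, let $(\xi,\eta)\in B$, and choose $\eta'$ so that $z_0$ is convergent. Lemma 4.2(c), together with $y=Y(x,u,w)\in CN$, gives a process of cost $\eta$. Thus $C=B$.

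For a measurable process Lemma 4.1 gives $z_0\in D$, so $\eta\in[0,1]$. By Lemma 4.2(b), every such $\eta$ occurs.

It remains to check nondegeneracy. The matrix $g_x$ is nilpotent in Case 1 and zero in Case 2, so the invertibility condition holds and the linearized equation is always solvable. The fixed initial coordinates can be varied arbitrarily through the initial vector. After that, $H(x(1))$ in Case 2 can be varied through $c$, and $x_*(1)-x_*(0)$ through $u_*$. Hence the differential of $q$ is onto. ■

The description announced in §1 now follows.

**Theorem 5.2.** *Fix an integrator $\beta$ and $d\ge1$.*

(a) *If $\beta$ is a step-function, then the solvability sets of polynomial families are exactly the semialgebraic subsets of $\mathcal J^d$.*

(b) *If $\beta$ is not a step-function, then they are exactly the sets of the class $\mathcal S$. The solvability sets of families with a Borel value function are then exactly the Souslin subsets of $\mathcal J^d$.*

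(c) *If $\beta$ is not a step-function, then $V:\mathcal J^d\to[0,1]$ is the value of a polynomial family if and only if all the sets $\{V<r\}$ are Souslin sets.*

*The sets and functions in* (b) *and* (c) *are realized by nondegenerate families in which, for every $\xi$, the minimum over measurable processes exists and equals zero.*

*Proof.* All the necessity assertions follow from Lemmas 2.1 and 2.2.

A semialgebraic set is the projection of an algebraic set $\{(\xi,x^0)\mid q(\xi,x^0)=0\}$. Taking $f=0$, $g=0$ and $h=-1$ gives (a).

The first part of (b) follows from Lemma 2.2(b) and Theorem 5.1. For a Souslin set $A$, apply Theorem 5.1 to

$$B=(A\times\{0\})\cup(\mathcal J^d\times(0,1]).$$

The value is then identically zero, and the solvability set is $A$.

For (c), apply Theorem 5.1 to $\{(\xi,\eta)\in\mathcal J^{d+1}\mid\eta\ge V(\xi)\}$. This set is the intersection, over rational $r$, of the Souslin sets $\{\eta\ge r\}\cup\{V(\xi)<r\}$. ■

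The restriction (5.2) is not in general position, which is permitted in [1]. For nondecreasing integrators, part of the phenomenon persists with no mixed restriction at all.

Let $\beta$ be a nondecreasing integrator which is not a step-function. Take $t_0,\varepsilon,\tau$ from Lemma 4.3 with $\gamma=\beta$. For a machine $F$, let $L$ and $Y$ correspond to $\Gamma$, and let $Z\subset\mathbb R^N$ be a line. Consider the problem

$$\int_0^1L(x^+,u^+,w^+,y^+)\,d\beta\longrightarrow\inf,$$

$$x(t)=P_0(1,z_0)+\varepsilon\int_{t_0}^tu^+d\beta,\qquad z_0\in Z,\tag{5.3}$$

with unrestricted controls $u,w,y$. It is nondegenerate, because $g_x=0$ and the only boundary conditions are independent affine equations for $x^0$.

**Lemma 5.3.** *Suppose that some point of $Z$ has an infinite orbit. Then the infimum in* (5.3) *is zero, and some measurable process has cost zero. An optimal process exists if and only if $Z$ contains a convergent point. Every optimal process satisfies the hypotheses of Lemma 4.1 with $u^+,w^+$ in place of $u,w$.*

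*Proof.* Take $x,u$ from Lemma 4.2. Part (b) of that lemma gives a measurable process of cost zero.

Put $w_n=\pi(z_k)$ on $\Delta_k$ for $k<n$, put $w_n=0$ elsewhere, and let $y_n=Y(x,u,w_n)$. These functions belong to $CN$. The corresponding integrands are uniformly bounded. By Lemma 4.2(a), they vanish outside the left-closed, right-open intervals with ends $t_k,t_{k+1}$, $k\ge n$. The total measure of these intervals is $a_n/|\varepsilon|$, which tends to zero. So the infimum is zero.

For an optimal process we therefore have $L(x^+,u^+,w^+,y^+)=0$ almost everywhere with respect to $d\beta$. Lemma 4.1 applies and shows that $z_0$ is convergent. The converse follows from Lemma 4.2(c). ■

**Theorem 5.4.** *Let $\beta$ be a nondecreasing integrator which is not a step-function. Consider* (5.3) *for the machine of Lemma 3.2 and the lines $Z=\{(\theta,\xi,\eta,0,0,0)\mid\eta\in\mathbb R\}$. The phase space is $\mathbb R^{2d+15}$, and $L$ depends only on $d$.*

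(a) *For every Souslin set $A\subset\mathcal J^d$ there is $\theta$ such that an optimal measurable process exists for every $\xi$, whereas an optimal process with regulated control exists exactly for $\xi\in A$. The infimum is zero in both classes.*

(b) *For every nonincreasing sequence $\delta_n\to0$ with $0<\delta_n\le\frac13$ there is $\theta$ such that optimal regulated controls exist, and for all $n\ge1$ each of them is at uniform distance at least $\delta_n$ from every step-function with at most $n$ discontinuities.*

*In both parts $\theta$ does not depend on $\beta$.*

*Proof.* Part (a) follows from Lemmas 3.2(a) and 5.3.

For (b), take $\theta$ from Lemma 3.2(b). Optimal processes exist by Lemma 5.3. For each of them, $w^+$ takes the values $0,p_1,0,\dots,p_n,0$ along a monotone sequence, with all $p_j\ge2\delta_n$. A step-function at distance less than $\delta_n$ from $w$ has different right limits at consecutive points of this sequence. Hence it has at least $2n$ discontinuities. ■

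Thus, for these integrators, the class of controls in [1] cannot be narrowed by prescribing any rate of approximation by step-functions without losing all solutions of some polynomial problem. For instance, with $\delta_n=1/(3\ln(n+2))$ no optimal control has finite $p$-variation for any $p<\infty$.

So far the set has been encoded in a real constant. A lower bound remains when all data are rational. We use the following result of Alur and Henzinger [16]: it is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter program, started with empty counters, has a run which visits its initial instruction infinitely often.

**Theorem 5.5.** *Let $\beta(t)=t$. The existence of an optimal regulated control is $\Sigma^1_1$-hard to decide for nondegenerate polynomial problems with rational coefficients and without mixed restrictions. This holds even for problems whose infimum is zero and is attained by a measurable process.*

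*Proof.* Let the instructions of a program be numbered by integers $j$, the initial one being $0$. By adding an idle loop we may assume that no run stops.

Encode a configuration with counters $c_1,c_2$ as $z=(\theta,j,2^{-c_1},2^{-c_2},p)$. In the domain $D$, let $\theta\in[0,\frac14]\cup[\frac12,\frac34]$ and $|p|\le1$, let $j$ range over the instructions, and let the counter coordinates range over $[0,\frac12]\cup\{1\}$.

The mapping $F$ executes the instruction $j$, by halving or doubling a counter coordinate or by testing whether it equals $1$. It makes the nondeterministic choice according to the segment containing $\theta$, and it replaces $\theta$ by $4\theta$ or $4\theta-2$, respectively. Finally, it replaces $p$ by $-p/2$ if $j=0$, and by $-p$ otherwise. This is a machine defined with rational coefficients.

Put $Z=\{(\theta,0,1,1,1)\mid\theta\in\mathbb R\}$. The infinite orbits starting in $Z$ describe exactly the runs of the program. The last coordinate converges if and only if the instruction $0$ occurs infinitely often. It remains to apply Lemma 5.3 with $t_0=0$ and $\varepsilon=-1$, together with the last assertion of Lemma 3.1. ■

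We note in closing that no convexity in the control and no minimality of the dimensions is claimed for these examples. In Theorem 5.4 the monotonicity of $\beta$ makes the functional nonnegative, and that theorem is not asserted for measures which change sign.

## References

1. D. Dzhgarkava, Problem of optimal control with one-sided mixed restrictions for controlled objects described by integral equations with measure. *Mem. Differential Equations Math. Phys.* **11**(1997), 9–46.

2. A. V. Dmitruk and N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint. arXiv:2202.01707.

3. L. Bourdin and E. Trélat, Pontryagin maximum principle for finite dimensional nonlinear optimal control problems on time scales. *SIAM J. Control Optim.* **51**(2013), 3781–3813.

4. A. T. Fuller, Study of an optimum non-linear control system. *J. Electronics Control* **15**(1963), 63–71.

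5. H. J. Sussmann, A weak regularity theorem for real analytic optimal control problems. *Rev. Mat. Iberoamericana* **2**(1986), 307–317.

6. A. A. Agrachev, Some open problems. *In: Geometric control theory and sub-Riemannian geometry, Springer, Cham,* 2014, 1–13.

7. F. Boarotto and M. Sigalotti, Time-optimal trajectories of generic control-affine systems have at worst iterated Fuller singularities. arXiv:1705.10055.

8. D. P. Bertsekas and S. E. Shreve, Stochastic optimal control: the discrete time case. *Academic Press, New York,* 1978.

9. A. Andretta and A. Marcone, Ordinary differential equations and descriptive set theory: uniqueness and globality of solutions of Cauchy problems in one dimension. *Fund. Math.* **153**(1997), 157–190.

10. E. Asarin and O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy. *J. Comput. System Sci.* **57**(1998), 389–398.

11. O. Bournez, Achilles and the tortoise climbing up the hyper-arithmetical hierarchy. *Theoret. Comput. Sci.* **210**(1999), 21–71.

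12. H. T. Siegelmann and E. D. Sontag, Analog computation via neural networks. *Theoret. Comput. Sci.* **131**(1994), 331–360.

13. O. Bournez and A. Pouly, A universal ordinary differential equation. *Log. Methods Comput. Sci.* **16**(2020), No. 1.

14. A. S. Kechris, Classical descriptive set theory. *Springer, New York,* 1995.

15. J. Bochnak, M. Coste and M.-F. Roy, Real algebraic geometry. *Springer, Berlin,* 1998.

16. R. Alur and T. A. Henzinger, A really temporal logic. *J. ACM* **41**(1994), 181–204.
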